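# Sampling Can Be Faster Than Optimization on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs that a mixture posterior is easier to sample than to maximize use data chosen by an adversary. We give a separation on random data. The model is the symmetric mixture of two Gaussians in $\mathbb R^d$ with unknown covariance. The data are $n$ independent Gaussian vectors, where $n$ is any sufficiently large power of $d$. When the likelihood is raised to a small constant power, the Langevin algorithm samples the posterior in polynomial time. Under the hypergraph planted clique conjecture, no polynomial-time algorithm maximizes the likelihood, even up to a polynomial factor. The same conjecture rules out sampling the ordinary posterior. For a natural prior this is exactly the boundary: the posterior with likelihood exponent $\eta$ can be sampled in polynomial time if and only if $\eta<1$. The lower bounds rest on a reduction from tensor PCA to finding the ground state of the pure spherical 4-spin glass.

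---

A statistical model is usually fitted either by maximizing its likelihood or by sampling its posterior, and the first is commonly regarded as the cheaper option. Ma, Chen, Jin, Flammarion and Jordan [1] showed that nonconvexity can reverse this ordering. They treated a class of functions accessed through an oracle, and then asked whether the reversal occurs in natural statistical problems. Their answer was a Gaussian mixture with very small weights and a specially built data set, on which one algorithm, EM, is slow.

Later work strengthened the worst-case theory. There are separations based on NP-hardness [2], sharper query bounds [3, 4], and hardness results for mixture likelihoods on worst-case data [6]. Polynomial-time samplers are known for certain mixture posteriors [7, 8]. On random data, there is evidence of hardness for mixtures containing a hidden signal [9, 10]. Such a signal obstructs sampling as much as optimization, so it does not separate the two.

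We prove a separation for a standard mixture model, on data drawn from that model, against all polynomial-time algorithms. The true mixture is the one whose two components coincide. This is the null case of the likelihood-ratio test for clusters, and the simplest case of fitting more components than the data contain. The maximum likelihood estimator is consistent here, and the sample may be far larger than the number of parameters. Even so, the estimator is hard to compute, while tempered posteriors are easy to sample. The ordinary posterior turns out to lie on the hard side.

The upper bounds are unconditional. The lower bounds assume the hypergraph planted clique conjecture [27, 28]. We show that the likelihood is essentially a spherical spin glass. We then show that an algorithm for the ground state of this spin glass, in which nothing is planted, can be used to find a planted signal.

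## 1. Polynomial Convergence of the Langevin Algorithm

We fit the model
$$\tfrac12\mathcal N(\mu,\Sigma)+\tfrac12\mathcal N(-\mu,\Sigma)$$
to independent observations $y_1,\dots,y_n\sim\mathcal N(0,I_d)$. Throughout, $n=d^k$ for a fixed integer $k\ge k_0$, where $k_0$ is an absolute constant. "With high probability" means with probability tending to one as $d\to\infty$.

Standardize the data by $z_i=S^{-1/2}y_i$, where $S=\frac1n\sum_i y_iy_i^\top$. The law of $(z_i)$ would be the same for any other true covariance. In standardized coordinates we use the natural parameters
$$P=\Sigma^{-1},\qquad b=P\mu=ru,\qquad r\ge0,\quad |u|=1.$$
Maximizing over $P$ leaves the log-likelihood ratio against a single Gaussian:
$$\Lambda(b)=\sum_{i=1}^n\log\cosh\langle b,z_i\rangle-n\Phi(r),\qquad \Phi(r)=\frac12\min_{p>0}\Big(p-1-\log p+\frac{r^2}{p}\Big).\tag{1}$$

For sampling, raise the likelihood to a fixed power $\eta>0$. The case $\eta=1$ is ordinary Bayesian inference, and $\eta<1$ gives the fractional posteriors of [7, 11]. We put a flat prior on $P$ and one of two priors on $b$:

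- the *Gaussian prior* $\mathcal N(0,I_d)$;
- the *scale prior*, under which $u$ is uniform and $r$ is an independent standard half-normal variable.

The marginal posterior of $b$ is
$$\pi_\eta(db)\propto\omega(b)\,\mathrm{prior}(db),\qquad \omega(b)=e^{\eta\Lambda(b)}J(r),\tag{2}$$
where $J(r)\asymp\sqrt{1+r}$ is a one-dimensional integral. The conditional law of $P$ given $b$ is explicit (Appendix A). For the Gaussian prior, write $\pi_\eta\propto e^{-U}$ with $U=|b|^2/2-\log\omega$.

The unadjusted Langevin algorithm iterates $b\leftarrow b-h\nabla U(b)+\sqrt{2h}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. We start it from $\mathcal N(0,I_d)$ and stop it at a uniformly random time in $[0,Kh]$, shortening the last step accordingly.

**Theorem 1.** *There is an absolute constant $\eta_0>0$ with the following property. Fix $0<\eta\le\eta_0$ and take the Gaussian prior. With high probability over the data, $\pi_\eta$ has Poincaré constant at most one. On this event, for every $\epsilon\in(0,1)$, the Langevin algorithm with $h=c\epsilon^2/(n^4d)$ and $K=\lceil Cn^6d^2/\epsilon^4\rceil$ returns a sample within $\epsilon$ of $\pi_\eta$ in total variation.*

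We have not optimized $\eta_0$ or the exponents.

All our results start from one description of $\Lambda$. Let $T$ be a standard Gaussian element of the space of symmetric 4-tensors, with the Frobenius inner product. Put
$$G(u)=\langle T,u^{\otimes4}\rangle,\qquad a=r^4\sqrt{n/6}.$$

**Lemma 1.** *A randomized polynomial-time algorithm converts $T$ into data whose law is within $o(1)$ of $\mathcal N(0,I_d)^{\otimes n}$ in total variation, such that with high probability*
$$\Big|\Lambda(ru)-aG(u)+\frac{a^2}{2}\Big|\le1\quad\text{for all }a\le d,\qquad \Lambda(ru)\le-\frac{d^2}{3}\quad\text{for all }a\ge d,\tag{3}$$
*uniformly in $u$.*

The scale $r\sim n^{-1/8}$ is familiar for weakly identifiable mixtures [12], and Gaussian polynomial fields are known limits of projection indices [13]. What we need in addition is to produce the data efficiently from a prescribed field.

After rescaling $b$, the function $-\Lambda$ is close to $|x|^8/2-\langle T,x^{\otimes4}\rangle$. This polynomial is strongly convex outside a ball, as in [1]. If $R$ is the radius of the ball and $L$ the local smoothness of $U$, then $LR^2\asymp\eta d$, so the factor $e^{16LR^2}$ of [1] is exponentially large. Monmarché [5] and Chak [4] observed that this loss can be avoided when $LR^2/d$ is small. Appendix B gives a short proof of the version we need.

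## 2. Hardness of Optimization on Random Instances

*Tensor PCA at strength $\lambda$* [30] is the problem of distinguishing $T$ from $T+\lambda\theta^{\otimes4}$, where $\theta$ is an unknown unit vector. Known polynomial-time algorithms require $\lambda$ of order $d$. We use only $\lambda=100\sqrt d$, for which low-degree calculations predict time $e^{\Omega(d)}$ [31]. The hypergraph planted clique conjecture, stated as Assumption 1 in Appendix A, excludes polynomial time at this strength.

**Theorem 2 (Lower bound for optimization).** *Let $\log d\le\Delta\le cd$. Suppose that an algorithm with running time $t$ outputs $b$ such that*
$$\Lambda(b)\ge\max\Lambda-\Delta,$$
*with probability bounded away from zero. Then tensor PCA at strength $100\sqrt d$ can be solved in time $e^{C\Delta}(t+\operatorname{poly}(d))$. Under Assumption 1, no polynomial-time algorithm achieves $\Delta=O(\log d)$.*

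The same conclusion holds for minimizing the potential $U$ of Theorem 1, so the two theorems concern the same function and the same data. Moreover, $\max\Lambda$ is of order $d$. Hence, if tensor PCA at this strength needs exponential time, then for some fixed $\epsilon>0$ no polynomial-time algorithm reaches $(1-\epsilon)\max\Lambda$.

Theorem 2 follows from a result about a basic multi-stable system of statistical physics. The *pure spherical 4-spin glass* is the function $H(u)=\sqrt d\,G(u)$ on the unit sphere. Its critical inverse temperature is $\beta_c\approx1.41$.

**Theorem 3.** *(a) Let $\log d\le\Delta\le cd$. Suppose that an algorithm with running time $t$ outputs $u$ with $H(u)\ge\max H-\Delta$, with probability bounded away from zero. Then tensor PCA at strength $100\sqrt d$ can be solved in time $e^{C\Delta}(t+\operatorname{poly}(d))$. Under Assumption 1, no polynomial-time algorithm achieves $\Delta=O(\log d)$.*

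*(b) Under Assumption 1, for each fixed $\beta\ge\beta_c$, the Gibbs measure proportional to $e^{\beta H(u)}du$ has no efficient sampler.*

Here an *efficient sampler* runs in time $\operatorname{poly}(d,1/\epsilon)$ and, with probability bounded away from zero over the instance, has total variation error at most $\epsilon$.

For small $\beta$, Langevin dynamics for this system mixes rapidly [18]. Hardness of optimization and of low-temperature sampling has been proved for low-degree, Lipschitz or stable algorithms [14, 15, 16]. Those results are unconditional and reach sharp approximation thresholds in some cases, but they restrict the algorithm. Vafa and Vaikuntanathan [17] obtained reductions from lattice problems to two other random problems, the symmetric perceptron and number partitioning. As far as we know, Theorem 3 is the first reduction-based hardness result for ground states of a spherical spin glass.

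**Why Should Pure Noise Be Hard to Optimize?** With $d\theta$ denoting the uniform probability measure on the sphere, define
$$I(u)=\int_{\langle\theta,u\rangle\ge0.6}e^{\beta_cH(\theta)-d\beta_c^2/2}\,d\theta .$$
The integrand is the likelihood ratio for a spike $\beta_c\sqrt d\,\theta^{\otimes4}$. So for every algorithm $\mathcal A$, and for uniform $\theta$,
$$\mathbb P\Big(\big\langle\mathcal A(T+\beta_c\sqrt d\,\theta^{\otimes4}),\theta\big\rangle\ge0.6\Big)=\mathbb E\,I(\mathcal A(T)).\tag{4}$$
The right side involves only the behavior of $\mathcal A$ on noise. We prove that $I(u)\ge e^{-C\Delta}$ whenever $H(u)$ is within $\Delta$ of the maximum. An optimizer therefore finds a planted vector with probability at least $e^{-C\Delta}$. Given a stronger spike, we dilute it with fresh noise many times and run the optimizer on each copy.

Changing measure between planted and unplanted models is a standard device [19, 20]. The description of the Gibbs measure by bands around the highest critical points is due to Subag [21, 22]. We need it down to $\beta_c$ and with only polynomial losses, and we prove this in Appendix C.

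## 3. The Gaussian Mixture Posterior: Tempered versus Untempered

Theorem 1 leaves open whether tempering is only a convenience of the proof. It is necessary, and under the scale prior any fixed amount of it suffices.

**Theorem 4.** *(a) Take the scale prior and fix $\eta\in(0,1)$. With high probability over the data, for every $\epsilon\in(0,1/2)$, one can sample $\pi_\eta$ to total variation error $\epsilon$ with $(n/\epsilon)^{O(1/(1-\eta))}$ evaluations of $\omega$.*

*(b) Under Assumption 1, $\pi_\eta$ has no efficient sampler for the scale prior when $\eta\ge1$, or for the Gaussian prior when $\eta\ge0.9$.*

The location of the threshold can be read from
$$\mathbb E\,e^{\eta(aG(u)-a^2/2)}=e^{-\eta(1-\eta)a^2/2}.$$
For $\eta<1$ this factor suppresses large $a$. For $\eta=1$ it does not: the posterior retains every separation that the data cannot refute, up to $a\approx\beta_c\sqrt d$. At that value the direction $u$ follows the critical Gibbs measure of the spin glass.

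## 4. Discussion

The phenomenon of [1] occurs in a standard model without an adversary, an oracle, or a restriction on the optimizer. It concerns tempered posteriors, however. Fractional posteriors are known to contract under a prior mass condition alone, without the entropy conditions used for ordinary posteriors [11]. Theorem 4 shows that this statistical distinction has a computational counterpart.

Our results have three main limitations. They treat the case $\mu=0$ and say nothing about data with separated clusters. The exponent $k_0$ is large. The sampling lower bounds concern inverse-polynomial error rather than constant error. For the Gaussian prior, the range $\eta_0<\eta<0.9$ also remains open.

---

## Appendix A. Assumptions and the Objective Function

**Assumption 1 (hypergraph planted clique).** Consider a 4-uniform hypergraph on $N$ vertices in which each edge is present independently with probability $1/2$. No randomized polynomial-time algorithm distinguishes it, with both error probabilities at most $1/10$ for all large $N$, from the same hypergraph with a clique planted on $\lceil N^{1/3}\rceil$ random vertices.

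The usual conjecture covers all clique sizes up to $N^{1/2-\delta}$ [27, 28]. As is customary for reductions between Gaussian problems, we ignore rounding errors. Constants $c,C$ may change from line to line and may depend on fixed temperature parameters. The dimension is always sufficiently large.

We repeatedly use
$$\mathbb P\big(\max|G|>2.5\sqrt d\big)\le2e^{-d/8}.\tag{5}$$
Indeed, $\mathbb E\,G(u)G(v)=\langle u,v\rangle^4$. Sudakov–Fernique comparison with $2\langle g,u\rangle$, for $g\sim\mathcal N(0,I_d)$, gives $\mathbb E\max G\le2\sqrt d$, and Gaussian concentration gives (5). By Banach's theorem, $\max|G|$ equals the norm of $T$ as a multilinear form. Outside the event in (5), $H$ and its first three derivatives are therefore bounded by $Cd$.

**Eliminating the covariance.** Up to a constant, the log-likelihood is
$$\frac n2\big(\log\det P-\operatorname{tr}P-b^\top P^{-1}b\big)+\sum_i\log\cosh\langle b,z_i\rangle .$$
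In an orthonormal basis beginning with $u$, write
$$P=\begin{pmatrix}p+v^\top W^{-1}v&v^\top\\ v&W\end{pmatrix}.$$
Then $dP=dp\,dv\,dW$, and the first bracket equals
$$(\log p-p-r^2/p)+(\log\det W-\operatorname{tr}W-v^\top W^{-1}v).$$
This proves (1). It also shows that, given $b$, the variable $p$ has a one-dimensional log-concave law, $W$ is Wishart, and $v$ is conditionally Gaussian.

The minimizer in (1) is $p_r=(1+\sqrt{1+4r^2})/2$, which satisfies $p_r^2-p_r=r^2$. Substituting $p=p_re^t$ gives (2) with
$$J(r)\propto p_r\int e^t\exp\Big(-\frac{\eta n}{2}\big[p_r(e^t-1-t)+(p_r-1)(e^{-t}-1+t)\big]\Big)dt,\qquad J(0)=1.$$
The square bracket is at least $cp_r\min(t^2,|t|)$, and at most $Cp_rt^2$ for $|t|\le1$. Consequently
$$J(r)\asymp\sqrt{p_r},\qquad \mathbb E[p^{-2}\mid b]\le Cp_r^{-2}.\tag{6}$$

The following estimates are proved with Lemma 1 in Appendix D.

**Lemma 2.** *Define $R$ by $R^4=80\sqrt{d/n}$. There are absolute constants $r_0,c_0\in(0,1)$ such that, with high probability:*

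1. $\|\nabla^2\Lambda\|\le390\,nR^6$ *for* $r\le2R$;
2. $-\nabla^2\Lambda\succeq0.2\,nr^6I$ *for* $R\le r\le r_0$;
3. $-\partial_r\Lambda\ge c_0n$ *for* $r\ge r_0/2$.

In addition, $-\nabla^2\Lambda\succeq-nI$ everywhere, because $\Phi(|b|)$ is convex and $\sum_i z_iz_i^\top=nI$.

## Appendix B. Proofs for Sampling

### B.1 Proof of Theorem 1

By (6), $U$ differs by a bounded function from
$$V(b)=\tfrac12r^2-\tfrac12\log p_r-\eta\Lambda(b).$$
The first two terms have bounded Hessian. Let $\nu\propto e^{-V}$. By the Holley–Stroock perturbation lemma, it is enough to show that the spectral gap of $\nu$ tends to infinity.

Let $F$ be a Lipschitz vector field and $g\in C_c^\infty$. Expanding $\int|\nabla g+gF|^2d\nu\ge0$ and integrating by parts gives the Hardy-type inequality
$$\int|\nabla g|^2d\nu\ge\int W_F\,g^2d\nu,\qquad W_F=\operatorname{div}F-\langle F,\nabla V\rangle-|F|^2.$$
Let $\mathcal L$ be the Langevin generator of $\nu$. Apply this inequality to each partial derivative of $f\in C_c^\infty$ in Bochner's identity:
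$$\int(\mathcal Lf)^2d\nu=\int\Big(\|\nabla^2f\|_F^2+\langle\nabla f,\nabla^2V\nabla f\rangle\Big)d\nu\ge\int\big(W_F+\lambda_{\min}(\nabla^2V)\big)|\nabla f|^2d\nu .$$
The spectral gap is thus at least the infimum of $W_F+\lambda_{\min}(\nabla^2V)$, whenever that infimum is positive [35, Proposition 4.8.3].

Put $m=\eta nR^6/10$ and $L=4000m$. Then $m\to\infty$, and $LR^2$ is an absolute constant times $\eta d$. Choose $\eta_0\le1$ so that $LR^2\le d/40$. By Lemma 2, $\|\nabla^2V\|\le L$ for $r\le2R$, and $\nabla^2V\succeq0.1\eta nr^6I\succeq mI$ for $R\le r\le r_0$. Take
$$F(b)=\frac{4L}{d}\chi_1(r)\,b-\frac3{c_0}\chi_2(r)\,\frac br .$$
Here $\chi_1$ decreases linearly from $1$ to $0$ on $[R,2R]$, and $\chi_2$ increases linearly from $0$ to $1$ on $[r_0/2,r_0]$. Both are continuous and are constant on each side of these intervals.

Since $\nabla V(0)=0$, we have $\langle b,\nabla V\rangle\le4LR^2\le d/10$ for $r\le2R$. Hence, in this ball,
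$$W_F\ge2L\chi_1-\frac{8L}{d}\mathbf 1_{\{r\ge R\}}.$$
The quantity $W_F+\lambda_{\min}(\nabla^2V)$ therefore has the following lower bounds.

| Region | Lower bound |
|---|---|
| $r<R$ | $2L-L$ |
| $R\le r\le2R$ | $m-8L/d$ |
| $2R\le r\le r_0/2$ | $m$ |
| $r_0/2\le r\le r_0$ | $c\eta n-Cd$ |
| $r\ge r_0$ | $3\eta n-\eta n-Cd$ |

Each is at least $m/2$. This proves the Poincaré inequality.

For the discretization we use [34]. Suppose that $\nabla U$ is $L_U$-Lipschitz and $h<1/(6L_U)$. Then the law of the randomly stopped algorithm has relative Fisher information at most
$$\frac{2\,\mathrm{KL}_0}{Kh}+8L_U^2dh,$$
where $\mathrm{KL}_0$ is the initial relative entropy. Under a Poincaré inequality with constant one, the squared total variation distance is at most four times this quantity.

Differentiating under the integral over $p$ gives
$$\nabla^2U=I-\eta\sum_i\operatorname{sech}^2\!\langle b,z_i\rangle\,z_iz_i^\top+\eta n\,\mathbb E[p^{-1}\mid b]\,I-\eta^2n^2\operatorname{Var}(p^{-1}\mid b)\,bb^\top .$$
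By (6) and $r\le p_r$, we may take $L_U=Cn^2$. By (3) and (5), $\Lambda\le4d$ with high probability. Thus $r^2/4-Cd\le U(b)-U(0)\le Cn^2r^2$, which gives $\mathrm{KL}_0\le Cn^2d$. The stated $h$ and $K$ now suffice. ∎

### B.2 Proof of Theorem 4(a)

By Lemma 1 and a maximal coupling, we can realize $T$ jointly with the true data so that (3) holds with high probability. Let $\mathbb E_0$ denote integration over the prior.

For each $b$, the variable $e^{aG(u)-a^2/2}$ has mean one. So $\mathbb E_0e^{aG(u)-a^2/2}\le n$ with probability at least $1-1/n$. By (3) and (6), this gives $\mathbb E_0\omega^{1/\eta}\le Cn$. Also $\omega\ge c$ on $\{a\le d^{-1/2}\}$, so $\mathbb E_0\omega\ge c/n$.

Draw $b$ from the prior and accept it with probability $\min(1,\omega(b)/B)$. The total variation error of the accepted point is at most
$$\frac{\mathbb E_0[\omega\mathbf 1_{\{\omega>B\}}]}{\mathbb E_0\omega}\le Cn^2B^{-(1-\eta)/\eta}.$$
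Choose $B=(2Cn^2/\epsilon)^{\eta/(1-\eta)}$. The error is then at most $\epsilon/2$, and the acceptance probability is at least $c/(nB)$. Stopping after $CnB\log(2/\epsilon)$ trials adds at most $\epsilon/2$. ∎

## Appendix C. Proofs for Optimization

### C.1 The Mass near a Ground State

Let $w>3$ solve
$$\log w=\frac{(w-1)(w+3)}{4w}.\tag{7}$$
The left side minus the right side decreases for $w>3$, is positive at $5$, and is negative at $6$. So $5<w<6$. Put
$$E_0=\frac{w+3}{2\sqrt w},\qquad \beta_c=\frac{w^{3/2}}{2(w-1)}.$$
Then $E_0>1.788$ and $\beta_c^2<2.16$. The number $E_0\approx1.794$ is the zero of the complexity function of the 4-spin model [24]. At level $(x+3)/(2\sqrt x)$, for $x\ge3$, that function equals $\frac12\log x-\frac{(x-1)(x+3)}{8x}$. The theorem of Subag and Zeitouni [23] on the fluctuations of the ground state gives
$$|\max H-dE_0|\le C\log d\quad\text{with high probability.}\tag{8}$$

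For $\beta\ge\beta_c$, define $Q\in[1-1/w,1)$ by $2\sqrt w\,\beta Q(1-Q)=1$, and set $\kappa=Q/(1-Q)$. Then
$$Q>0.8,\qquad \kappa\ge w-1,\qquad \beta Q^2=\frac{\kappa}{2\sqrt w}.$$
Define
$$f(\beta)=\beta Q^2E_0+\tfrac12\log(1-Q)+\tfrac{\beta^2}2\big(1-4Q^3+3Q^4\big).$$
At $\beta_c$ we have $Q=1-1/w$, and (7) gives
$$f(\beta_c)-\frac{\beta_c^2}{2}=\frac{(w-1)(w+3)}{8w}-\frac12\log w=0.\tag{9}$$
For $0\le\beta\le\beta_c$, set $f(\beta)=\beta^2/2$. Finally, let $Z(\beta)=\int e^{\beta H}du$ and $\mathcal C(v)=\{u:\langle u,v\rangle\ge\sqrt{0.8}\}$.

**Proposition 1.** *Fix $\beta_1>\beta_c$, let $\log d\le\Delta\le cd$, and let $u_*$ maximize $H$. With high probability:*

1. *$I(u)\ge e^{-C\Delta}$ for every $u$ with $H(u)\ge\max H-\Delta$.*
2. *$I(u)\ge d^{-C}$ for every $u\in\mathcal C(u_*)$.*
3. *$\int_{\mathcal C(u_*)}e^{\beta H}du\ge d^{-C}e^{df(\beta)}$ for every $\beta\in[\beta_c,\beta_1]$.*
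4. *$Z(\beta)\le d^Ce^{df(\beta)}$ for every $\beta\in[0,\beta_1]$.*

We first record a lower-tail estimate, proved by an argument of Talagrand [26].

**Lemma 3.** *Let $Y$ be a centered Gaussian polynomial field on $S^{d-2}$ with covariance $d\,\zeta(\langle x,x'\rangle)$, where $|\zeta(t)|\le0.36t^2$. Then $X=\int e^{Y(x)-d\zeta(1)/2}dx$ satisfies $\mathbb P(X\le e^{-s})\le Ce^{-cs^2}$ for all $s\ge0$.*

*Proof.* Write $Y$ as a linear function of a standard Gaussian vector $g$. Let $t$ be the inner product of two independent uniform points. Its density is at most $C\sqrt d\,e^{-(d-4)t^2/2}$. Hence
$$\mathbb EX=1,\qquad \mathbb EX^2=\mathbb Ee^{d\zeta(t)}\le C,\qquad \mathbb E|\nabla_gX|^2=\mathbb E\big[d\zeta(t)e^{d\zeta(t)}\big]\le C.$$
By the Paley–Zygmund and Markov inequalities, the set $A=\{X\ge1/2,\ |\nabla_gX|\le C'\}$ has probability at least $c$ for a suitable constant $C'$. Since $\log X$ is convex in $g$,
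$$\log X(g)\ge-\log2-2C'\operatorname{dist}(g,A).$$
Gaussian concentration finishes the proof. ∎

*Proof of Proposition 1.* By (5), the logarithms of all the quantities in parts 3 and 4 are $Cd$-Lipschitz in $\beta$. It suffices to treat a grid of spacing $1/d$ containing $\beta_c$.

**Step 1: the field on a band.** Fix a unit vector $v$. For unit $x\perp v$,
$$H\big(\sqrt Q\,v+\sqrt{1-Q}\,x\big)=Q^2H(v)+Q^{3/2}\sqrt{1-Q}\,\langle\nabla H(v),x\rangle+Y_v(x),$$
where $\nabla$ is the spherical gradient. The field $Y_v$ is independent of $(H(v),\nabla H(v))$. Its covariance is $d\,\zeta_Q(\langle x,x'\rangle)$, with
$$\zeta_Q(t)=6Q^2(1-Q)^2t^2+4Q(1-Q)^3t^3+(1-Q)^4t^4 .$$
We have $\zeta_Q(1)=1-4Q^3+3Q^4$ and
$$\beta^2\zeta_Q(1)=\frac{6+4/\kappa+1/\kappa^2}{4w}<0.36 .$$
So Lemma 3 applies to $\beta Y_v$. Denote the resulting variable by $X_{v,\beta}$.

The gradient at $v$ has law $\mathcal N(0,4dI_{d-1})$ and is independent of $H(v)$. Writing $H(v)=dE$, the spherical Hessian is
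$$\sqrt{12}\,d\Big(M_v-\frac{2E}{\sqrt3}I\Big).$$
Here $M_v$ is a GOE matrix of size $d-1$ with off-diagonal variance $1/d$, independent of the value and the gradient [24].

Let $\Delta'=\Delta+C\log d+1$, with $C$ from (8). Call $v$ *bad* if $\lambda_{\max}(M_v)>2.03$, or if $X_{v,\beta}<e^{-s}$ for some grid point $\beta\ge\beta_c$. This event is independent of $(H(v),\nabla H(v))$. Its probability is
$$q\le Ce^{-cd}+Cd\,e^{-cs^2}.$$

**Step 2: no high critical point is bad.** Let $\Gamma_j$ be a $j\times j$ GOE matrix with off-diagonal variance one. Kösters' identity [25] states that, for $|z|<1$,
$$\sum_{j\ge0}\mathbb E\det(xI-\Gamma_j)^2\,\frac{z^j}{j!}=\frac{\exp\big(x^2z/(1+z)\big)}{(1-z)^{5/2}(1+z)^{1/2}}.$$
Take $z=3/w$. All terms are nonnegative, so keeping only $j=d-1$ yields
$$\mathbb E\det\Big(M_v-\frac{2E}{\sqrt3}I\Big)^2\le d^C\exp\Big(d\Big[-1+\log\frac w3+\frac{4E^2}{w+3}\Big]\Big).$$

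In the Kac–Rice formula, the area of the sphere, the density of the gradient at zero, and the scaling of the Hessian together contribute
$$|S^{d-1}|\,(8\pi d)^{-(d-1)/2}(12d^2)^{(d-1)/2}\le d^C(3e)^{d/2}.$$
The density of $E$ is at most $\sqrt d\,e^{-dE^2/2}$. By Cauchy–Schwarz and (7), the expected number of bad critical points with $H\ge dE_0-\Delta'$ is at most
$$d^C\sqrt q\int_{E_0-\Delta'/d}^\infty\exp\Big(d\,\frac{w-1}{2(w+3)}\big(E_0^2-E^2\big)\Big)dE\le d^Ce^{2\Delta'}\sqrt q .$$
This tends to zero if $s$ is a large multiple of $\sqrt{\Delta'}$ and the constant in $\Delta\le cd$ is small.

**Step 3: parts 1–3.** Let $v$ be a critical point with $H(v)\ge dE_0-\Delta'$. We may assume that it is not bad. The band $\sqrt Q\le\langle u,v\rangle\le\sqrt Q+1/d$ has measure at least $d^{-C}(1-Q)^{d/2}$. Along each meridian in the band, $H$ varies by $O(1)$. Step 1 therefore gives
$$\int_{\mathcal C(v)}e^{\beta H}du\ge d^{-C}(1-Q)^{d/2}\exp\Big(\beta Q^2H(v)+\frac{d\beta^2\zeta_Q(1)}2-s\Big)\ge e^{df(\beta)-C\Delta}.\tag{10}$$
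Any two points of $\mathcal C(v)$ have inner product at least $2(0.8)-1=0.6$. By (9) and (10), $I(u)\ge e^{-C\Delta}$ throughout $\mathcal C(v)$. Taking $v=u_*$ and $\Delta=\log d$ proves parts 2 and 3.

For part 1, let $v$ maximize $H$ on the connected component of $\{H\ge dE_0-\Delta'\}$ containing $u$. It is a local maximum. It is not bad and has $2E/\sqrt3\ge2.06$, so its Hessian is at most $-0.1\,dI$. The bound on third derivatives gives
$$H\le H(v)-\frac{\rho_0^2d}{40}$$
at geodesic distance $\rho_0$ from $v$, for a small absolute constant $\rho_0\le0.1$. By (8), this value is below $dE_0-\Delta'$ when $c$ is small. The component therefore lies within distance $\rho_0$ of $v$. Hence $u\in\mathcal C(v)$, which proves part 1.

**Step 4: part 4.** For $\beta\le\beta_c$, use $\mathbb EZ(\beta)=e^{d\beta^2/2}$ and Markov's inequality. For $\beta>\beta_c$, we apply Guerra's interpolation [37] to the moment of order $\tau=(w-1)/\kappa\le1$. Let $\sigma=4\beta^2Q^3$, let $g$ be an independent standard Gaussian vector, and set
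$$Z_t=\int\exp\Big(\sqrt t\,\beta H(u)+\sqrt{(1-t)d\sigma}\,\langle g,u\rangle\Big)du .$$
By convexity, $\beta^2x^4-\sigma x\ge-3\beta^2Q^4$ for all $x$. Gaussian integration by parts then gives
$$\frac{\partial}{\partial t}\log\mathbb EZ_t^\tau\le\frac{\tau d}{2}\Big(\beta^2-\sigma+3(1-\tau)\beta^2Q^4\Big).$$

To bound $Z_0$, integrate over $x=\langle g/|g|,u\rangle$, whose density is at most $\sqrt d\,(1-x^2)^{(d-3)/2}$. Use
$$\sqrt{d\sigma}\,|g|x\le\frac{(1-Q)\sigma|g|^2}{2}+\frac{d\,x^2}{2(1-Q)},\qquad \log(1-x^2)\le\frac{1-x^2}{1-Q}-1+\log(1-Q).$$
This yields
$$Z_0\le d^C\exp\Big(\frac d2\big(\kappa+\log(1-Q)\big)+\frac{(1-Q)\sigma|g|^2}{2}\Big).$$
Since $\tau(1-Q)\sigma=1-1/w$, the term in $|g|^2$ contributes the factor $w^{d/2}$ to $\mathbb EZ_0^\tau$. Combining these bounds,
$$\frac{\log\mathbb EZ(\beta)^\tau}{\tau d}\le f(\beta)+\Big[-\frac32\tau\beta^2Q^4+\frac\kappa2+\frac{\log w}{2\tau}-\beta Q^2E_0\Big]+\frac{C\log d}{d}.$$
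By (7), the square bracket equals
$$\kappa\Big[-\frac{3(w-1)}{8w}+\frac12+\frac{w+3}{8w}-\frac{w+3}{4w}\Big]=0.$$
Since $\tau$ is bounded below for $\beta\le\beta_1$, Markov's inequality and a union bound over the grid finish the proof. ∎

### C.2 From an Optimizer to a Test

**Lemma 4.** *Suppose that $\mathcal A$ runs in time $t$ and $\mathbb E\,I(\mathcal A(T))\ge\delta$. Then there is a test with running time $O(\delta^{-2}(t+\operatorname{poly}(d)))$ that*

- *accepts $T$ with probability at most $2e^{-d/8}$;*
- *accepts $T+100\sqrt d\,\theta^{\otimes4}$ with probability at least $0.98$, for every unit vector $\theta$.*

*If $t$ and $1/\delta$ are polynomial in $d$, then Assumption 1 fails.*

*Proof.* Let $Y$ be the input and $\rho=\beta_c/100$. In one trial, form $\rho Y+\sqrt{1-\rho^2}\,T'$ with fresh noise $T'$. Apply a uniformly random rotation, run $\mathcal A$, and undo the rotation on its output $u$. Run $\lceil100\delta^{-2}\rceil$ trials, and accept if some output satisfies $\langle Y,u^{\otimes4}\rangle>3\sqrt d$. The bound for $Y=T$ is (5).

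Now let $Y=T+100\sqrt d\,\theta^{\otimes4}$. Let $h(W)$ be the probability that the randomly rotated algorithm, on input $W+\beta_c\sqrt d\,\theta^{\otimes4}$, returns $u$ with $\langle u,\theta\rangle\ge0.6$. By (4), $\mathbb Eh\ge\delta$. Given $T$, the trials are independent, and each returns such a vector with probability
$$P_\rho h(T)=\mathbb E_{T'}\,h\big(\rho T+\sqrt{1-\rho^2}\,T'\big).$$
Borell's reverse hypercontractive inequality [32] gives $\|P_\rho h\|_{-1}\ge\|h\|_{1/2}$ for $\rho\le1/2$. As $0\le h\le1$, we have $\|h\|_{1/2}\ge\delta^2$. The expected number of trials until the first success is therefore
$$\mathbb E\big[1/P_\rho h(T)\big]\le\delta^{-2}.$$
Some trial succeeds with probability at least $0.99$. Outside the event in (5), its output has value at least $(100\cdot0.6^4-2.5)\sqrt d>3\sqrt d$. Related amplification arguments for planted clique appear in [33].

The last assertion uses the tensor completion of Brennan and Bresler [27] and the Gaussianization of Ma and Wu [29]. Take a hypergraph on $N=d+3$ vertices, and designate three vertices as anchors. For $1\le j\le4$, a given $j$-set of the other vertices supports $\binom3{4-j}$ multisets of size four. It also has $\binom3{4-j}$ completions to a 4-set by anchors. This gives a bijection between potential edges and the multisets $\alpha$ that index the standard orthonormal basis of symmetric tensors.

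Let $n_\alpha$ be the number of orderings of $\alpha$, and put
$$K'=\lceil N^{1/3}\rceil-3,\qquad m_\alpha=100\sqrt{d\,n_\alpha}/K'^2=O(d^{-1/6}).$$
Let $\varphi$ be the standard normal density. Let $\varphi_\alpha$ be the density of $\mathcal N(m_\alpha,1)$ conditioned on $(-\infty,1/(3m_\alpha)]$, so that $\varphi_\alpha\le1.5\varphi$. Draw coordinate $\alpha$ from $\varphi_\alpha$ if its edge is present, and from $2\varphi-\varphi_\alpha$ otherwise.

Without a planted clique, the result has exactly the law of $T$. Suppose instead that the anchors belong to a planted clique, and let $\theta$ be the normalized indicator of its other vertices. Then the result is within $o(1)$ of $T+100\sqrt d\,\theta^{\otimes4}$ in total variation. Run the test for all $O(d^3)$ choices of anchors, and accept if any run accepts. The two error probabilities are $o(1)$ and at most $0.02+o(1)$. ∎

*Proof of Theorem 3.* In (a), part 1 of Proposition 1 gives $\mathbb E\,I(\mathcal A(T))\ge e^{-C\Delta}$.

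In (b), parts 3 and 4 show that $\mathcal C(u_*)$ has Gibbs mass at least $d^{-C}$ with high probability. Run the sampler with error $d^{-C}/2$. Part 2 then gives $\mathbb E\,I(\mathcal A(T))\ge d^{-C'}$.

Lemma 4 applies in both cases. ∎

## Appendix D. Proofs for the Gaussian Mixture Model

### D.1 Generating Data from a Tensor

Let $\mathrm{He}(y)$ be the fourth Hermite tensor, defined by
$$\langle\mathrm{He}(y),v^{\otimes4}\rangle=\langle y,v\rangle^4-6|v|^2\langle y,v\rangle^2+3|v|^4 .$$
For standard Gaussian $y$, the tensor $\mathrm{He}(y)/\sqrt{24}$ is centered and has identity covariance, in a space of dimension $D=\binom{d+3}4\le d^4$. Put $T_n=-(24n)^{-1/2}\sum_i\mathrm{He}(y_i)$. We construct data with the law required by Lemma 1 and with
$$\|T_n-T\|_F\le d^{-2}\quad\text{with high probability.}\tag{11}$$

Split the sample into $N=d^{20}$ blocks. The *statistic* of a block is $-(24n/N)^{-1/2}\sum_i\mathrm{He}(y_i)$, summed over that block.

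We use Yurinskii's coupling [36, Chapter 10]. A sum of independent centered vectors $\xi_i\in\mathbb R^D$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most
$$Cx\big(1+|\log x|/D\big),\qquad x=D\delta^{-3}\sum_i\mathbb E|\xi_i|^3 .$$
If $k_0$ is large, a Gaussian block can thus be coupled with $Z\sim\mathcal N(0,I_D)$ so that its statistic is within $d^{-50}$ of $Z$, except with probability $d^{-50}$.

**An ideal procedure.** Suppose first that the coupled vectors $Z$ are observable. Consider independent standard Gaussians $Z_1,\dots,Z_N$ with sum $\sqrt N\,T$. Given $T$ and the preceding terms, $Z_j$ has law
$$\mathcal N\big(v_j,(1-1/\ell)I\big),\qquad \ell=N-j+1,\qquad v_j=\frac1\ell\Big(\sqrt N\,T-\sum_{i<j}Z_i\Big).$$
The log-density of this law with respect to $\mathcal N(0,I)$ is
$$\psi_j(z)=-\frac D2\log\Big(1-\frac1\ell\Big)+\frac{2\langle z,v_j\rangle-|v_j|^2-|z|^2/\ell}{2(1-1/\ell)}.$$
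For $j\le N-d^{10}$, choose block $j$ by proposing fresh blocks and accepting with probability $\min(1,e^{\psi_j(Z)}/2)$. Fill the last $d^{10}$ blocks with fresh data.

Under the exact conditional laws, $v_j\sim\mathcal N(0,I/\ell)$. Except with probability $e^{-cD}$, we therefore have $|v_j|\le2d^{-3}$. Likewise $|z|\le2d^2$ under both the proposal and the target. On this region $\psi_j=O(1/d)$, so the minimum in the acceptance rule is inactive.

It follows that, up to total variation error $o(1)$, the accepted vectors have the law of $(Z_j)_{j\le N-d^{10}}$ jointly with $T$. Acceptance depends on a block only through its vector $Z$. Hence, up to the same error, the output consists of independent Gaussian blocks. With high probability at most $3N$ proposals are used. The last blocks contribute $O_{\mathbb P}(\sqrt{Dd^{10}/N})=O_{\mathbb P}(d^{-3})$ to $T_n-T$, and the coupling errors contribute at most $d^{-40}$. This gives (11).

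**The actual procedure.** Use the block statistics in place of the vectors $Z$. If more than $3N$ proposals are needed, stop and output fresh data. Run the two procedures with the same proposals and the same uniform variables. As long as their decisions agree, their values of $v_j$ differ by at most $d^{-40}$. Their acceptance probabilities then differ by at most $Cd^{-38}$. A union bound over $3N$ proposals shows that the outputs coincide with high probability.

### D.2 Proofs of Lemmas 1 and 2

We may now assume that the data are exactly Gaussian and satisfy (11), and that $\max|G|\le2.5\sqrt d$.

**The population term.** For scalar $g\sim\mathcal N(0,1)$, put
$$A(r)=\Phi(r)-\mathbb E\log\cosh(rg),\qquad s(r)=\mathbb E\operatorname{sech}^2(rg).$$
Then $A'(r)=r(1/p_r-s(r))$. For $r>0$, Cauchy–Schwarz gives
$$r^2s^2=(\mathbb E\,g\tanh rg)^2<\mathbb E\tanh^2(rg)=1-s .$$
Since $1/p_r$ is the positive root of $r^2x^2=1-x$, it follows that $A'>0$. Also $A'(r)\to1-\sqrt{2/\pi}$ as $r\to\infty$. Near zero,
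$$1/p_r=1-r^2+2r^4-5r^6+O(r^8),\qquad s=1-r^2+2r^4-\tfrac{17}3r^6+O(r^8).$$
Thus the smooth function $A$ satisfies $A(r)=r^8/12+O(r^{10})$. Choose $r_0<1$ so that, for $r\le r_0$,
$$A'(r)\ge r^7/2,\qquad \tfrac12r^6I\preceq\nabla^2A(|b|)\preceq5r^6I .$$

**The quartic term.** Let $\tilde T=-(24n)^{-1/2}\sum_i\mathrm{He}(z_i)$ and $\varrho(t)=\log\cosh t-t^2/2+t^4/12$. Since $\sum_iz_iz_i^\top=nI$, we have the exact identity
$$\Lambda(b)=-nA(r)+\sqrt{n/6}\,\langle\tilde T,b^{\otimes4}\rangle+X(b),\qquad X(b)=\sum_i\varrho(\langle b,z_i\rangle)-n\,\mathbb E\varrho(rg).\tag{12}$$
For unit $u$ and $v=S^{-1/2}u$, direct expansion gives
$$\langle\tilde T,u^{\otimes4}\rangle=\langle T_n,v^{\otimes4}\rangle+\frac{3n(|v|^2-1)^2}{\sqrt{24n}}.$$
With high probability $\|S-I\|\le C\sqrt{d/n}$. Together with (11), this gives
$$\max_{|u|=1}\big|\langle\tilde T,u^{\otimes4}\rangle-G(u)\big|\le2d^{-2}.\tag{13}$$

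**The remainder.** Let $F_\alpha(y)$ be a family indexed by a subset of $\mathbb R^{3d}$ of bounded diameter. Suppose that its values, and its local Lipschitz constants in $\alpha$ and $y$, are at most $C(1+|y|)^8$. Then, with high probability,
$$\sup_\alpha\Big|\sum_iF_\alpha(z_i)-n\,\mathbb EF_\alpha(y_1)\Big|\le\sqrt n\,(d\log n)^C\le n^{0.51}.\tag{14}$$
To see this, truncate at $|y_i|\le\sqrt d\log n$ and apply Hoeffding's inequality on a $1/n$-net. Then replace $y_i$ by $z_i$, using $|z_i-y_i|\le Cd\log n/\sqrt n$.

The function $\varrho''(t)/t^4=(t^2-\tanh^2t)/t^4$ is bounded and Lipschitz. So (14) applies to $r^{-4}\varrho''(r\langle u,y\rangle)\langle v,y\rangle^2$, for $r\le1$ and unit vectors $u,v$. Integrating from the origin gives
$$\|\nabla^jX(b)\|\le n^{0.51}r^{6-j},\qquad j=0,1,2,\quad r\le1.\tag{15}$$
For $r\ge1$, apply (14) to $\langle u,y\rangle\tanh(r\langle u,y\rangle)$, indexed by $(u,1/r)$. Together with (12), (13) and (15), this shows that $\partial_r\Lambda=-nA'(r)+o(n)$ uniformly in $b$. This proves part 3 of Lemma 2.

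**Conclusion.** By (13), $\tilde T$ has multilinear norm at most $3\sqrt d$. The quartic term in (12) therefore has gradient at most $5\sqrt{nd}\,r^3$ and Hessian at most $15\sqrt{nd}\,r^2$ in norm. By the arithmetic–geometric mean inequality,
$$n^{0.51}r^4\le n^{-0.24}\big(\sqrt{nd}\,r^2+nr^6\big).$$
Hence, for $r\le r_0$,
$$\big(0.4nr^6-16\sqrt{nd}\,r^2\big)I\preceq-\nabla^2\Lambda\preceq\big(6nr^6+16\sqrt{nd}\,r^2\big)I,$$
$$-\partial_r\Lambda\ge0.4nr^7-6\sqrt{nd}\,r^3 .$$
Since $16\sqrt{nd}=0.2nR^4$, parts 1 and 2 of Lemma 2 follow. We also see that $\Lambda$ decreases along rays for $r\ge R$.

For $a\le d$, equations (12), (13) and (15) give
$$\Big|\Lambda(ru)-aG(u)+\frac{a^2}{2}\Big|\le Cnr^{10}+2ad^{-2}+n^{0.51}r^6=o(1).$$
At $a=d$ we have $r>R$ and $\Lambda\le-d^2/3$. Monotonicity along rays extends this bound to $a\ge d$. This proves (3). ∎

### D.3 Proof of Theorem 2

Given $T$, generate data by Lemma 1, run the optimizer, and return the direction $u$ of its output. The optimizer still succeeds with probability bounded away from zero.

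By (5) and (8), $G_*=\max G$ lies in $[\sqrt d,2.5\sqrt d]$ with high probability. By (3), $\max\Lambda\ge G_*^2/2-1$. A successful output therefore has $a\le d$, $G(u)>0$, and
$$G(u)^2/2\ge G_*^2/2-\Delta-2 .$$
Hence $H(u)\ge\max H-2\Delta-4$, and Theorem 3(a) applies.

For the potential $U$, note that $U+\eta\Lambda=r^2/2-\log J(r)$. By (6), this is bounded below everywhere. It is bounded above on $r\le1$, where $\Lambda$ attains its maximum. A point within $\Delta$ of $\min U$ is thus within $(\Delta+C)/\eta$ of $\max\Lambda$. ∎

### D.4 Proof of Theorem 4(b)

Generate the data from $T$ by Lemma 1. We show that, with high probability,
$$\pi_\eta\big(u\in\mathcal C(u_*)\big)\ge d^{-C}.\tag{16}$$
An efficient sampler, run with error $d^{-C}/2$, then gives $\mathbb E\,I(\mathcal A(T))\ge d^{-C'}$ by part 2 of Proposition 1. By Lemma 4, this contradicts Assumption 1.

The region $a\ge d$ contributes at most $Ce^{-\eta d^2/3}$ to the integral of $\omega$ against the prior. The region $a\le d^{-1/2}$ contributes at least $e^{-Cd\log n}$. We may therefore restrict to $a\le d$.

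Let $\gamma=1$ for the scale prior and $\gamma=d$ for the Gaussian prior. By (3) and (6), the posterior of $(a,u)$ is proportional, within constant factors, to
$$a^{\gamma/4-1}e^{\eta(aG(u)-a^2/2)}\,da\,du .$$
The logarithmic derivative in $a$ is at most $-\sqrt d$ for $a\ge6\sqrt d$, and is $O(\sqrt d)$ near $6\sqrt d$. So the mass above $6\sqrt d$ is at most a constant times the mass below it.

On the remaining region, substitute $\beta=\eta a/\sqrt d$. Up to normalization, the measure becomes
$$\beta^{\gamma/4-1}e^{-d\beta^2/(2\eta)}e^{\beta H(u)}\,d\beta\,du,\qquad 0\le\beta\le6\eta .$$
Apply Proposition 1 with $\beta_1=6\eta$. By parts 3 and 4, the cap $\mathcal C(u_*)$ holds at least a fraction $d^{-C}$ of the mass at each $\beta\ge\beta_c$.

By part 4, the mass with $\beta\le\beta_c$ is at most
$$d^C\int_0^{\beta_c}\beta^{\gamma/4-1}e^{d\beta^2(1-1/\eta)/2}\,d\beta\le d^{C'}\beta_c^{\gamma/4}e^{d\beta_c^2(1-1/\eta)/2}.\tag{17}$$
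This inequality is immediate for $\eta\ge1$. For $\gamma=d$ and $0.9\le\eta<1$, the integrand is increasing, because $4\beta_c^2<8.64<9\le\eta/(1-\eta)$.

Finally, by part 3 and (9), the set $[\beta_c,\beta_c+1/d]\times\mathcal C(u_*)$ has mass at least $d^{-C}$ times the right side of (17). This proves (16). ∎
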